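\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lines}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\Res}{Res}

\title{Recovering Non-Gaussian Linear Systems from One Stationary Distribution: An Exact Criterion and Generic Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal stationary state of a stochastic linear--quadratic regulator is an infinite series in the past disturbances. We ask whether the law of such a series determines the dynamics. For Gaussian disturbances it does not. We consider stable linear systems with independent non-Gaussian disturbance channels of finite variance and unknown laws, and we prove that the stationary law determines the set of directions of the impulse response vectors. For a scalar disturbance and a fully observed, controllable, invertible system with at least two states, we obtain an exact criterion: among systems with a scalar disturbance, the system matrix is determined up to sign if and only if its characteristic polynomial is not a polynomial in $z^d$ for any $d\ge2$. For networks with a self-loop and a disturbance at each node and no isolated node, the graph and the weights are generically determined, up to one sign per connected component. Finally, within an explicit class of systems of full measure, the law of two outputs determines the numbers of states and channels, and the realization up to similarity, sign, and the order and scale of the channels.
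\end{abstract}

\section{INTRODUCTION}

The gain of the Linear--Quadratic (LQ) regulator does not depend on the disturbance law, but the stationary law of the closed loop does. Using polynomial chaos expansions, Ou et al.\ (2023) describe this law for all disturbances of finite variance. Up to its mean, it is the law of $\sum_{j\ge0}A^jEW_j$, where $A$ is the closed-loop matrix and the $W_j$ are independent copies of the disturbance. Their expansion has a separate term for each past time step. This raises the question of whether the terms, and with them $A$, can be recovered from the law alone. The question matters whenever many copies of a regulated system are each measured once, as in single-cell experiments and cross-sectional surveys. Such data contain no transitions.

For Gaussian disturbances only the covariance is informative, and identification rests on known sparsity (Young et al., 2019; Dettling et al., 2023). Another option is to intervene on the system (Salehkaleybar, 2026). Non-Gaussianity is known to help when the law of a whole time series is available (Cheng, 1992), even after subsampling by a finite factor (Gong et al., 2015; Tank et al., 2019). The work closest to ours is by Recke et al.\ (2026), who study low-order cumulants of the stationary law of a fully observed network with a given graph and independent disturbances at the nodes. For graphs with self-loops and no isolated node, they obtain generic identifiability in the acyclic case and local identifiability in general. Recke and Hansen (2026) treat a continuous-time counterpart.

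For \emph{finite} sums of independent non-Gaussian variables, the law determines the directions of the coefficient vectors (Kagan et al., 1973, Chapter~10). This is the basis of overcomplete independent component analysis (Eriksson and Koivunen, 2004). The classical proof eliminates one direction at a time, and so it does not apply to a stationary state, whose infinitely many directions accumulate. The results on infinite sums that we know of concern different questions, namely equality in law of scalar sums of the same variables (Marcinkiewicz, 1939) and independence of two sums (Ibragimov, 2013).

This paper establishes global identifiability from a single stationary law. Throughout, the disturbance channels are independent, non-Gaussian and of finite variance. Their laws and the matrix $E$ are unknown, and an unknown Gaussian vector may be added to the observation. We prove the following.
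(i)~The law of an infinite sum with summable coefficient vectors and finitely many different disturbance laws determines the set of directions of these vectors (Theorem~\ref{thm:lines}). No higher moments are needed.
(ii)~For a scalar disturbance and a fully observed, controllable, invertible system with at least two states, we characterize identifiability exactly (Theorem~\ref{thm:scalar}). For a known underactuated plant, this criterion yields the LQ gain.
(iii)~For several channels, explicit generic conditions give identifiability up to signs among all systems with no more channels (Theorem~\ref{thm:multi}). For the networks above, cycles included, this determines the graph as well as the weights (Corollary~\ref{cor:graph}).
(iv)~Within an explicit class of full measure, two outputs determine the whole system up to the trivial equivalences, however many states are hidden (Theorem~\ref{thm:hidden}).
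These results use the entire law. They do not say which finite set of cumulants, or how many samples, would suffice.

Section~\ref{sec:prelim} states the problem and collects classical tools. Section~\ref{sec:lines} proves (i), Section~\ref{sec:scalar} proves (ii), and Section~\ref{sec:multi} proves (iii) and (iv). An example and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Consider the plant $X_{k+1}=A_{\rm o}X_k+BU_k+EW_k$ with $X_k\in\R^n$ and i.i.d.\ square integrable disturbances. Under the usual stabilizability and detectability assumptions, the infinite-horizon LQ policy is affine with a gain $K$ for which $A=A_{\rm o}+BK$ is Schur stable. By Lemma~4 and Theorem~2 of Ou et al.\ (2023), the optimal stationary state has the law of
\begin{equation}\label{eq:stat}
\bar x+\sum_{j\ge0}A^jE\,(W_j-\mathbb E[W_j])
\end{equation}
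with a constant $\bar x$. The stationary state under any other stabilizing affine feedback has the same form.

We write $\N=\{0,1,\dots\}$. A \emph{line} is a one-dimensional subspace, and $x\parallel y$ means that $x$ and $y$ span the same line. Gaussian laws may be degenerate. In particular, constants count as Gaussian.

\subsection{Problem Statement}

\begin{defn}[Model and snapshot]
A \emph{model} consists of a Schur stable $A\in\R^{n\times n}$, a matrix $E\in\R^{n\times m}$ with nonzero columns $e_1,\dots,e_m$, a matrix $C\in\R^{p\times n}$, a Gaussian vector $G$ in $\R^p$, and $m$ centered non-Gaussian laws on $\R$ with finite variance. Its \emph{snapshot} is
\begin{equation}\label{eq:snap}
Y=G+\sum_{i=1}^m\sum_{j\ge0}h_i(j)\,W_{i,j},
\end{equation}
where $h_i(j)=CA^je_i$, the variable $W_{i,j}$ has the $i$-th law, and $G$ and all $W_{i,j}$ are independent. The index $i$ is called a \emph{channel}. A \emph{state model} is a model with $C=I$. Two models are \emph{equivalent} if their snapshots have the same law.
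\end{defn}

The vector $G$ absorbs the mean, all Gaussian disturbance channels, and Gaussian measurement noise. Thus \eqref{eq:stat} is a snapshot whenever the components of the disturbance are independent. Our problem is to find the models equivalent to a given one. Primes always refer to the second model.

Some restrictions are unavoidable. Suppose the disturbance is Gaussian and the stationary covariance is $\Sigma\succ0$. Then $A$ can be replaced by $AM$ for every $M$ close to $I$ with $M\Sigma M^\top=\Sigma$, without changing the law. If the disturbances are symmetric, $A$ can be replaced by $-A$. Moreover, $(A,E)$ is always equivalent to $(A^2,[E\ \ AE])$, which has twice as many channels.

\subsection{Recap---Characteristic Functions and Unit Equations}

The \emph{cumulant function} of a real random variable $Z$ is the continuous logarithm $\psi_Z(s)=\log\mathbb E[\mathrm e^{\mathrm isZ}]$, defined near $s=0$. We write $\psi_i$ for that of $W_{i,j}$. The notation $f\approx g$ means that $f-g$ agrees with a polynomial near $0$.

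We use two classical theorems, see Lukacs (1970) and Kagan et al.\ (1973). By Marcinkiewicz's theorem, $\psi_Z\approx0$ only if $Z$ is Gaussian. By Cram\'er's theorem, a sum of two independent variables is Gaussian only if both are.

\begin{lem}[Rigidity of scales]\label{lem:scale}
If $Z$ is non-Gaussian, $a,b\neq0$ and $\psi_Z(as)\approx\psi_Z(bs)$, then $|a|=|b|$.
\end{lem}
\begin{proof}
Otherwise $\psi_Z(s)-\psi_Z(cs)=P(s)$ near $0$, with $|c|<1$ and a polynomial $P$ satisfying $P(0)=0$. Then $\psi_Z(s)=\sum_{k\ge0}P(c^ks)$ is a polynomial near $0$, which contradicts Marcinkiewicz's theorem.
\end{proof}

Section~\ref{sec:multi} also needs the theorem on unit equations (Evertse et al., 2002, Theorem~1.1). It states that, for a finitely generated multiplicative group $\Lambda\subset\C\setminus\{0\}$ and nonzero $a_1,\dots,a_N\in\C$, the equation $\sum_ra_rx_r=1$ has only finitely many solutions in $\Lambda^N$ for which no nonempty subsum vanishes.

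\begin{lem}[Constant ratios]\label{lem:unit}
Let $\Lambda$ and $a_r$ be as above. Every infinite sequence of solutions in $\Lambda^N$ of $\sum_ra_rx_r=0$ has an infinite subsequence with the following property. The indices split into fixed blocks of size at least two, and $x_r/x_{r'}$ is constant whenever $r$ and $r'$ are in the same block.
\end{lem}
\begin{proof}
Split each solution into minimal vanishing subsums, and pass to a subsequence on which the splitting is the same. Divide each block by one of its terms. By the cited theorem the ratios take finitely many values, so they are constant on a further subsequence.
\end{proof}

\section{Uniqueness of the Infinite Expansion}\label{sec:lines}

In this section the $h_i$ are arbitrary sequences in $\R^p$ with $\sum_j|h_i(j)|<\infty$. For every line $\ell$ we fix a unit vector $u_\ell\in\ell$.

\subsection{Infinite Sums of Ridge Functions}

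Fix $\varepsilon\in\{0,1\}$. For real $s\ne0$ and $\re z>0$ put $[s]^z=|s|^z(\sgn s)^\varepsilon$, and put $[0]^z=0$.

\begin{lem}[Powers and logarithms]\label{lem:hom}
Let $\re z>0$. For countably many distinct lines $\ell$, let $g_\ell(s)=[s]^zP_\ell(\log|s|)$, where the polynomials $P_\ell$ have bounded degree and coefficients that are summable over $\ell$. If $\sum_\ell g_\ell(t^\top u_\ell)$ is a polynomial in $t\in\R^p$, then every $g_\ell$ is a polynomial. That is, either $P_\ell=0$, or $P_\ell$ is constant and $z$ is an integer of parity $\varepsilon$.
\end{lem}
\begin{proof}
The function $[s]^z\log^r|s|$ is the sum of a compactly supported function and a smooth function with an integrable derivative of some order. Hence its Fourier transform is a continuous function away from $0$. The Fourier transform of $t\mapsto g_\ell(t^\top u_\ell)$ is a constant times the image of the Fourier transform of $g_\ell$ under $x\mapsto xu_\ell$. On $\R^p\setminus\{0\}$ it is therefore a measure $\nu_\ell$ carried by $\ell\setminus\{0\}$.

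The series converges as a tempered distribution, and $\sum_\ell\nu_\ell$ converges in total variation on compact subsets of $\R^p\setminus\{0\}$. By assumption $\sum_\ell\nu_\ell=0$. The carriers are disjoint, so each $\nu_\ell$ vanishes. Thus the Fourier transform of $g_\ell$ is supported at $0$, and $g_\ell$ is a polynomial.
\end{proof}

The next lemma reduces general functions to powers. The idea of applying an integral transform to a dilation equation and studying the zeros of the resulting exponential sum comes from Linnik's work on identically distributed scalar forms (Kagan et al., 1973, Chapter~2). In that setting the zeros can produce non-polynomial solutions. Here Lemma~\ref{lem:hom} rules out such contributions on each line.

\begin{lem}[Infinite ridge sums]\label{lem:ridge}
Let $f_1,\dots,f_m$ be complex-valued and continuous near $0$, with $f_i(s)=O(s^2)$. Suppose that, for a quadratic form $q$,
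\[
\Phi(t):=\sum_{i,j}f_i\big(t^\top h_i(j)\big)=q(t)\qquad\text{for all small }t\in\R^p .
\]
Then, for every line $\ell$,
\[
F_\ell(s):=\sum_{(i,j):\,h_i(j)\in\ell}f_i\big(s\,u_\ell^\top h_i(j)\big)\approx0 .
\]
\end{lem}
\begin{proof}
We treat even and odd parts separately, so we may assume that all $f_i$ have parity $\varepsilon$. We set $f_i=0$ outside a small symmetric interval. Then $f_i$, $F_\ell$ and $\Phi$ are globally defined and bounded by a constant times $\min\{|\cdot|,|\cdot|^2\}$.

For $z$ in the strip $1<\re z<2$, let $\hat f(z)=\int_0^\infty f(s)s^{-z-1}\,\mathrm ds$. The transform of $s\mapsto f_i(as)$ is $[a]^z\hat f_i(z)$. Define the row vectors
\[
d_t(z)=\Big(\sum_j[t^\top h_i(j)]^z\Big)_{i=1}^m,\qquad
w_\ell(z)=\Big(\sum_{j:\,h_i(j)\in\ell}[u_\ell^\top h_i(j)]^z\Big)_{i=1}^m .
\]
They are holomorphic on $\mathbb H=\{\re z>1\}$, the series $\sum_\ell|w_\ell|$ converges locally uniformly there, and $d_t=\sum_\ell[t^\top u_\ell]^zw_\ell$. Put $\Phi_t(s)=\Phi(st)$ and $\hat f=(\hat f_1,\dots,\hat f_m)^\top$. In the strip, Fubini's theorem gives
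\begin{equation}\label{eq:mellin}
\hat F_\ell=w_\ell\hat f,\qquad
\hat\Phi_t=d_t\hat f=\sum_\ell[t^\top u_\ell]^z\hat F_\ell .
\end{equation}
Moreover, for a small $\varrho=\varrho(t)>0$,
\begin{equation}\label{eq:Phi}
\hat\Phi_t(z)=q(t)\frac{\varrho^{2-z}}{2-z}+\int_\varrho^\infty\Phi(st)s^{-z-1}\,\mathrm ds .
\end{equation}
So $\hat\Phi_t$ extends to $\mathbb H$, with at most a simple pole at $2$ of residue $-q(t)$. The rest of the proof has three steps.

Step I)---Meromorphic continuation. Let $z$ be in the strip, and let $c\in\C^m$ satisfy $d_t(z)c=0$ for all $t$. Since $z$ is not an integer, Lemma~\ref{lem:hom} gives $w_\ell(z)c=0$ for all $\ell$. Hence $w_\ell(z)$ lies in the span of the $d_t(z)$, $t\in\R^p$.

Let $r$ be the largest dimension of this span as $z$ ranges over the strip. If $r=0$, then $\hat F_\ell=0$ and we are done. Otherwise choose $t_1,\dots,t_r$ and a set $J$ of $r$ columns such that the matrix $D(z)$ with rows $d^J_{t_1}(z),\dots,d^J_{t_r}(z)$ has determinant $\delta\not\equiv0$. Here the superscript $J$ selects these columns. At points of the strip where $\delta\ne0$, the rows $d_{t_1},\dots,d_{t_r}$ form a basis of the span, and the coordinates of $w_\ell$ in this basis are $w_\ell^JD^{-1}$. By \eqref{eq:mellin},
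\begin{equation}\label{eq:cont}
\hat F_\ell=w_\ell^J\,v,\qquad v:=D^{-1}\big(\hat\Phi_{t_1},\dots,\hat\Phi_{t_r}\big)^\top .
\end{equation}
The vector $v$ is meromorphic on $\mathbb H$ and does not depend on $\ell$. Thus each $\hat F_\ell$ extends meromorphically to $\mathbb H$. The identity $\hat\Phi_t=\sum_\ell[t^\top u_\ell]^z\hat F_\ell$ persists there, and the series converges locally uniformly off the poles of $v$.

Expanding the determinant gives $\delta(z)=\sum_\nu c_\nu a_\nu^z$, where $a_0>a_1>\dots>0$, $c_0\ne0$ and $\sum_\nu|c_\nu|a_\nu<\infty$. Such an ordering exists because $h_i(j)\to0$, so that only finitely many of the products involved exceed any positive number. Hence there is $\sigma_0>2$ with
\begin{equation}\label{eq:lower}
|\delta(z)|\ge\tfrac12|c_0|\,a_0^{\re z}\qquad\text{for }\re z\ge\sigma_0 .
\end{equation}

Step II)---Location of the poles. Fix $z_0\in\mathbb H$ and put
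\[
g_\ell(s)=\Res_{z=z_0}\,[s]^z\hat F_\ell(z)=[s]^{z_0}P_\ell(\log|s|).
\]
Up to factorials, the coefficients of $P_\ell$ are those of the principal part of $\hat F_\ell$ at $z_0$. By \eqref{eq:cont} and Cauchy's formula, the degrees are bounded and the coefficients are summable over $\ell$. Taking residues in the continued identity shows that $\sum_\ell g_\ell(t^\top u_\ell)$ equals $0$ or $-q(t)$. By Lemma~\ref{lem:hom}, every pole of $\hat F_\ell$ is simple and lies at an integer of parity $\varepsilon$. By \eqref{eq:lower} there are only finitely many.

Now fix $\ell$. Let $-b_k$ be the residue of $\hat F_\ell$ at the integer $k\ge2$, and let $Q(s)=\sum_kb_ks^k$. The function $R=F_\ell-Q\,1_{(0,1]}$ on $(0,\infty)$ has the transform $\hat R=\hat F_\ell-\sum_kb_k/(k-z)$, which is holomorphic on $\mathbb H$.

Step III)---Growth and inversion. Below, $M$ denotes constants larger than one. The holomorphic functions $\delta$ and $\delta\hat R$ are bounded by $M^{\re z}$ on $\re z\ge5/4$. For $\delta\hat R$, this follows from \eqref{eq:Phi}, \eqref{eq:cont} and Cramer's rule outside small discs around the integers in $[2,\sigma_0]$, and from continuity inside these discs. Together with \eqref{eq:lower}, this gives $|\hat R(z)|\le M^{\re z}$ for $\re z\ge\sigma_0$.

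Next consider the circle with center $\sigma_0+\mathrm iy$ and radius $\sigma_0-5/4$. The mean of $\log|\delta|$ over it is at least $\log|\delta(\sigma_0+\mathrm iy)|$, which is bounded below uniformly in $y$. Both $\delta$ and $\delta\hat R$ are uniformly bounded on the circle. Hence the means of $\log^+(1/|\delta|)$ and of $\log^+|\hat R|$ are bounded uniformly in $y$. The Poisson inequality for the subharmonic function $\log^+|\hat R|$ then bounds $\hat R$ uniformly on the concentric disc of radius $\sigma_0-3/2$. We conclude that
\[
|\hat R(z)|\le M^{\re z}\qquad\text{for }\re z\ge3/2 .
\]
The continuous function $R_2(s)=\int_0^sR(x)\log(s/x)\,\mathrm dx/x$ has the transform $\hat R(z)/z^2$. Mellin inversion on $\re z=3/2$ and a shift of the contour give
\[
R_2(s)=\frac1{2\pi\mathrm i}\int_{\re z=\sigma}\hat R(z)\frac{s^z}{z^2}\,\mathrm dz\qquad\text{for every }\sigma\ge3/2 .
\]
For $s<1/M$ the integral tends to zero as $\sigma\to\infty$. Hence $R_2=0$ on $(0,1/M)$, and $R=0$ almost everywhere on this interval. By continuity and parity, $F_\ell=Q$ near $0$.
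\end{proof}

\subsection{The Lines of a Snapshot}

For a sum of the form \eqref{eq:snap}, let $\Lines$ be the set of lines spanned by the nonzero $h_i(j)$. The part of the sum that lies on $\ell$ is $Z_\ell u_\ell$, where
\[
Z_\ell=\sum_{(i,j):\,h_i(j)\in\ell}u_\ell^\top h_i(j)\,W_{i,j}.
\]

\begin{thm}[Uniqueness of the lines]\label{thm:lines}
Let $Y$ and $Y'$ be of the form \eqref{eq:snap}, each with finitely many non-Gaussian channels of finite variance and with summable sequences $h_i$ and $h_i'$. If $Y$ and $Y'$ have the same law, then $\Lines=\Lines'$, and $\psi_{Z_\ell}\approx\psi_{Z'_\ell}$ for every line $\ell$.
\end{thm}
\begin{proof}
The vectors $G$ and $G'$ have the same mean. Comparing the logarithms of the characteristic functions therefore shows that
\[
\sum_{i,j}\psi_i\big(t^\top h_i(j)\big)-\sum_{i,j}\psi'_i\big(t^\top h'_i(j)\big)
\]
is a quadratic form for small $t$. The disturbances are centered and have finite variance, so $\psi_i(s)$ and $\psi_i'(s)$ are $O(s^2)$. Lemma~\ref{lem:ridge}, applied to all $m+m'$ channels, gives $\psi_{Z_\ell}\approx\psi_{Z'_\ell}$.

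If $\ell\in\Lines\setminus\Lines'$, then $Z'_\ell=0$, and $Z_\ell$ is Gaussian by Marcinkiewicz's theorem. This contradicts Cram\'er's theorem, because $Z_\ell$ has an independent non-Gaussian summand. The case $\ell\in\Lines'\setminus\Lines$ is symmetric.
\end{proof}

Theorem~\ref{thm:lines} yields the lines as an unordered set. The next two sections recover the channel and the time step to which each line belongs.

\section{Scalar Disturbances}\label{sec:scalar}

We call $A$ \emph{aperiodic} if $\chi_A(z)=\det(zI-A)$ is not a polynomial in $z^d$ for any $d\ge2$. For $n=2$ this means $\operatorname{tr}A\ne0$. Note that
\begin{equation}\label{eq:aper}
\text{an invertible aperiodic $A$ is not similar to $\zeta A$, where $\zeta=\mathrm e^{2\pi\mathrm i/d}$ and $d\ge2$.}
\end{equation}
Indeed, similarity gives $\chi_A(\zeta z)=\zeta^n\chi_A(z)$. Setting $z=0$ yields $\zeta^n=1$, so $\chi_A$ would be a polynomial in $z^d$.

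\begin{thm}[Exact criterion]\label{thm:scalar}
Consider a state model with $n\ge2$ and one channel $e$, such that $A$ is invertible and $(A,e)$ is controllable.
\begin{itemize}
\item[(a)] If $A$ is aperiodic, then every equivalent state model with at most one channel has $e'\parallel e$ and $A'=\pm A$. The minus sign is possible only if $\psi_1$ is real near $0$.
\item[(b)] If $A$ is not aperiodic, then there is an equivalent state model with one channel, the same disturbance law, and $A'\ne\pm A$.
\end{itemize}
\end{thm}
\begin{proof}
We begin with (b). Let $\chi_A$ be a polynomial in $z^d$. Then $\R^n$ is the direct sum of the spaces $\mathcal V_r=\operatorname{span}\{A^{r+dk}e:k\in\N\}$, $0\le r<d$. Let $M$ equal $A$ on $\mathcal V_0$, $A^{-1}$ on $\mathcal V_1$, and $I$ on the other summands. This involution permutes the vectors $A^je$. Hence $(MAM,Me)$ gives the same series in another order. Finally, $MAM=\pm A$ applied to $Ae$ would give $e=\pm A^2e$, which is impossible for a Schur stable $A$.

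The proof of (a) has four steps. Theorem~\ref{thm:lines} gives $\Lines'=\Lines$, so the second model has exactly one channel.

Step I)---Matching the vectors. We show that $A'$ is invertible and that, after rescaling $e'$ and its disturbance,
\begin{equation}\label{eq:match}
A'^ke'=\sigma_kA^{\pi(k)}e,\qquad k\in\N,
\end{equation}
with signs $\sigma_k$ and a bijection $\pi$ of $\N$.

Suppose first that $\Lines$ is infinite. Then neither sequence vanishes or visits a line twice. So $A'^ke'=c_kA^{\pi(k)}e$ for a bijection $\pi$. Theorem~\ref{thm:lines} gives $\psi_1'(c_ks)\approx\psi_1(s)$ for all $k$, and $|c_k|$ is constant by Lemma~\ref{lem:scale}. The range of $A'$ contains $A^je$ for all large $j$, and these vectors span $\R^n$.

Now suppose that $\Lines$ consists of $d\ge n$ lines, which $A$ permutes cyclically. Say that a direct decomposition of $\R^n$ into nonzero subspaces \emph{splits} $\Lines$ if every line of $\Lines$ lies in a summand. Since $\Lines$ spans $\R^n$, the nonzero intersections of the summands of two splittings form a splitting. So there is a unique finest one, and $A$ permutes its $d_0$ summands cyclically. Conjugating by the map that multiplies the $r$-th summand by $\mathrm e^{2\pi\mathrm ir/d_0}$ shows that $A$ is similar to $\mathrm e^{2\pi\mathrm i/d_0}A$. Hence $d_0=1$ by \eqref{eq:aper}. This has two consequences.
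\begin{itemize}
\item $A'$ is invertible, since otherwise $\R e'\oplus\operatorname{range}A'$ would split $\Lines$. So $A'$ also permutes $\Lines$ cyclically.
\item A linear map that fixes every line of $\Lines$ is scalar, since its eigenspaces split $\Lines$. In particular, $A^d=cI$ and $A'^d=c'I$.
\end{itemize}
Write $A'^ke'=c_kA^{\pi(k)}e$ for $k<d$, where $\pi$ permutes $\{0,\dots,d-1\}$. For $j<d$, the part of the snapshot series on the line of $A^je$ is distributed as $Z\,A^je$ with $Z=\sum_rc^rW_{1,r}$. The same holds for the second model with a variable $Z'$, which is non-Gaussian by Cram\'er's theorem. Theorem~\ref{thm:lines} gives $\psi_{Z'}(c_ks)\approx\psi_Z(s)$. By Lemma~\ref{lem:scale} we may assume $|c_k|=1$.

The linear maps of determinant $\pm1$ that permute $\Lines$ form a finite group, because only $\pm I$ fix all lines. Choose a norm that is invariant under this group. The group contains $|c|^{-1/d}A$ and $|c'|^{-1/d}A'$. The ratio of the smallest to the largest norm in the set $\{\pm A^je:j<d\}=\{\pm A'^ke':k<d\}$ therefore equals both $|c|^{(d-1)/d}$ and $|c'|^{(d-1)/d}$. Hence $|c|=|c'|$, and \eqref{eq:match} holds with $\pi(k+d)=\pi(k)+d$.

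Step II)---A Toeplitz factorization. By \eqref{eq:match}, both pairs have the same controllability Gramian. Choose coordinates in which it is $I$, so that $AA^\top+ee^\top=I$. Complete $[A\ \ e]$ by a row $[b^\top\ \theta_0]$ with $\theta_0\ge0$ to an orthogonal matrix. Then $\theta_0^2=1-|e|^2=(\det A)^2>0$. Put $\theta_k=b^\top A^{k-1}e$ for $k\ge1$ and $\theta_k=0$ for $k<0$.

The orthogonal matrix maps $(0,1)$ to $(e,\theta_0)$, and it maps $(A^{k-1}e,0)$ to $(A^ke,\theta_k)$. Comparing inner products and using induction, we get
\begin{equation}\label{eq:gram}
(A^je)^\top A^ke=(I-TT^\top)_{jk},\qquad T:=(\theta_{j-k})_{j,k\in\N}.
\end{equation}
We need two facts about the set $\mathcal K=\{k\ge1:\theta_k\neq0\}$. First, $\mathcal K$ is infinite. Otherwise $b^\top A^ke=0$ for all large $k$, so that $b=0$ and $A$ is orthogonal. Second, $\gcd\mathcal K=1$. To see this, note that $A^\top A+bb^\top=I$, so the realization $(A,e,b^\top)$ is observable and hence minimal. If $d\ge2$ divided all elements of $\mathcal K$, then $(\zeta A,\zeta e,b^\top)$ with $\zeta=\mathrm e^{2\pi\mathrm i/d}$ would have the same Markov parameters. It would thus be similar to $(A,e,b^\top)$, contrary to \eqref{eq:aper}.

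Define $\theta'$ and $T'$ in the same way, and let $\tau_j$ and $\tau_j'$ be the rows of $T$ and $T'$. By \eqref{eq:match} and \eqref{eq:gram}, the sequences $(\tau'_k)$ and $(\sigma_k\tau_{\pi(k)})$ have the same Gram matrix. The numbers $|\tau_j|^2=\sum_{r\le j}\theta_r^2=1-|A^je|^2$ are nondecreasing, smaller than $1$, and tend to $1$. The same is true of $|\tau_j'|^2$. As each sequence is a rearrangement of the other, they coincide. Thus $|\theta'_k|=|\theta_k|$ for all $k$.

Step III)---Recovering the time order. We first adapt an ordering argument for linear structural equations with equal error variances (Peters and B\"uhlmann, 2014; Chen et al., 2019). We claim that $\tau_{\pi(k)}$ is supported in $\{\pi(0),\dots,\pi(k)\}$. Assume this for all smaller indices. Then $\tau_{\pi(0)},\dots,\tau_{\pi(k-1)}$ span the sequences supported in $\{\pi(0),\dots,\pi(k-1)\}$. The distance of $\tau_{\pi(k)}$ from this span equals the distance of $\tau'_k$ from the span of its predecessors, which is $\theta'_0=\theta_0$. The entry of $\tau_{\pi(k)}$ at position $\pi(k)$ already equals $\theta_0$, and the claim follows.

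Thus $(\sigma_j\sigma_kT_{\pi(j)\pi(k)})_{j,k}$ is lower triangular with positive diagonal, and its rows have the same Gram matrix as those of $T'$. Uniqueness of the Cholesky factor yields
\begin{equation}\label{eq:chol}
\theta'_{j-k}=\sigma_j\sigma_k\,\theta_{\pi(j)-\pi(k)},\qquad j,k\in\N .
\end{equation}
Let $\mathcal N$ be the additive monoid generated by $\mathcal K$. It contains all large integers, since $\gcd\mathcal K=1$. By \eqref{eq:chol}, both $\pi$ and $\pi^{-1}$ preserve the relation $j-k\in\mathcal K$, and hence also the relation $j-k\in\mathcal N$. Counting the $k$ related to a given $j$, we find
\[
\#\big(\mathcal N\cap[0,\pi(j)]\big)=\#\big(\mathcal N\cap[0,j]\big).
\]
Therefore $\pi(j)=j$ for all large $j$. For any fixed $k$, \eqref{eq:chol} now gives $|\theta_{j-k}|=|\theta_{j-\pi(k)}|$ for all large $j$. If $\pi(k)\ne k$, then $|\theta_j|$ is eventually periodic. Since it tends to zero, $\mathcal K$ would be finite. So $\pi$ is the identity.

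Step IV)---Signs. By \eqref{eq:chol}, $\sigma_{k+s}\sigma_k$ does not depend on $k$ when $s\in\mathcal K$. Hence the sequence $\sigma_{k+1}\sigma_k$ has every element of $\mathcal N$ as a period. As $\mathcal N$ contains two consecutive integers, this sequence is a constant $\rho=\pm1$. Then \eqref{eq:match} gives $e'=\pm e$ and $A'=\rho A$.

Suppose that $\rho=-1$. The odd function $\omega(t)=\sum_j\im\psi_1(t^\top A^je)$ is the same for both models near $0$. Hence $\omega(t)-\omega(A^\top t)=\im\psi_1(t^\top e)$ and $\omega(t)+\omega(A^\top t)=\im\psi_1'(t^\top e')$. It follows that $\omega(t)$ is a function of $t^\top e$ alone, and also of $t^\top A^{-1}e$ alone. The vectors $e$ and $A^{-1}e$ are linearly independent. So $\omega=0$, and therefore $\im\psi_1=0$, near $0$.
\end{proof}

\begin{cor}[The LQ gain from one snapshot]\label{cor:gain}
Let $(A_{\rm o},B)$ be known, where $B$ has full column rank less than $n$. Let the disturbance be scalar, non-Gaussian and of finite variance. If $A=A_{\rm o}+BK$ is invertible and aperiodic and $(A,E)$ is controllable, then no stabilizing gain $K'\ne K$ produces the stationary state law \eqref{eq:stat}. This holds for every scalar disturbance of finite variance and every vector $E'$.
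\end{cor}
\begin{proof}
Theorem~\ref{thm:scalar} gives $A_{\rm o}+BK'=\pm A$. The minus sign would imply $2A=B(K-K')$, and this matrix has rank less than $n$. Hence $BK'=BK$.
\end{proof}

\section{Several Disturbances and Hidden States}\label{sec:multi}

\subsection{Fully Observed States}

If $A$ has distinct eigenvalues $\lambda_1,\dots,\lambda_n$ with eigenvectors $v_1,\dots,v_n\in\C^n$, we write $e_i=\sum_ae_{i,a}v_a$. The set of modes excited by channel $i$ is $V_i=\{a:e_{i,a}\ne0\}$.

\begin{assum}[No resonance]\label{ass:res}
\leavevmode
\begin{itemize}
\item[(a)] The eigenvalues are nonzero, and $\prod_a\lambda_a^{r_a}=1$ with $r\in\Z^n$ implies $r=0$.
\item[(b)] If $i\ne i'$ and $V_i=V_{i'}$, then there are no integers $q\ge1$ and $r$ for which $(e_{i',a}/e_{i,a})^q\lambda_a^{-r}$ is the same for all $a\in V_i$.
\end{itemize}
\end{assum}

Part (a) implies that the eigenvalues are distinct. We call the set of lines of the vectors $A^je_i$, $j\in\N$, the \emph{orbit} of channel $i$. By (b), different channels have disjoint orbits. A channel is \emph{moving} if $\#V_i\ge2$. By (a), the vectors $A^je_i$ of a moving channel are pairwise non-parallel. The orbit of any other channel is a single line spanned by an eigenvector.

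The use of unit equations below follows the standard approach to common values of recurrence sequences, cf.\ Schlickewei and Schmidt (1993).

\begin{thm}[Several channels]\label{thm:multi}
Consider a state model that satisfies Assumption~\ref{ass:res} and in which every mode is excited by a moving channel. Then every equivalent state model with $m'\le m$ has $m'=m$ and, after reordering and rescaling its channels,
\[
E'=E,\qquad A'=AD,\qquad\text{where } D^2=I,\quad DA=AD,\quad De_i=\pm e_i\ \text{ for all }i .
\]
If $\im\psi_i\not\approx0$ for all moving channels, then $D=I$.
\end{thm}
\begin{proof}
Step I)---$A'$ is invertible. By Theorem~\ref{thm:lines}, the range of $A'$ contains all but finitely many lines of $\Lines$. For a moving channel, any tail of the sequence $A^je_i$ spans the same complex space as the $v_a$, $a\in V_i$. Together these spaces span $\C^n$. Hence $A'$ is invertible, and it maps $\Lines$ injectively into itself.

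Step II)---$A'$ is diagonal in the basis $(v_a)$. Let $i$ be moving. Infinitely many lines of its orbit are mapped into a single orbit, whose channel $i'$ must be moving. So
\[
A'A^je_i\parallel A^ke_{i'}
\]
along a sequence of pairs $(j,k)$ that is strictly increasing in both entries. Let $A'_{xa}$ be the entries of $A'$ in the eigenbasis.

If $x\notin V_{i'}$, then $\sum_{a\in V_i}A'_{xa}e_{i,a}\lambda_a^j=0$ along the sequence. No ratio $(\lambda_a/\lambda_b)^j$ with $a\ne b$ repeats a value. Thus Lemma~\ref{lem:unit} gives $A'_{xa}=0$ for all $a\in V_i$.

If $x\in V_{i'}$, choose $y\in V_{i'}\setminus\{x\}$. Then
\[
e_{i',y}\sum_{a\in V_i}A'_{xa}e_{i,a}\,\lambda_a^j\lambda_y^k
-e_{i',x}\sum_{b\in V_i}A'_{yb}e_{i,b}\,\lambda_b^j\lambda_x^k=0 .
\]
Suppose that $A'_{xa}\ne0$ for some $a\in V_i$. By Lemma~\ref{lem:unit}, the corresponding term has a constant ratio to another nonzero term along a subsequence. That term cannot belong to the first sum. Hence $(\lambda_a/\lambda_b)^{r}=(\lambda_x/\lambda_y)^{r'}$ for some $b$ and positive integers $r,r'$. Assumption~\ref{ass:res}(a) forces $a=x$.

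So $A'v_a$ is a multiple $\beta_av_a$ for all $a\in V_i$. Since every mode is excited by a moving channel, this holds for all $a$.

Step III)---$A'$ preserves each orbit. The matrix $A'$ is diagonal and invertible. It therefore commutes with $A$, preserves the set of modes of each vector, and fixes the orbits that consist of one line. For moving $i$ we have $A'e_i\parallel A^{r_i}e_{\kappa(i)}$ with $r_i\ge0$ and $V_{\kappa(i)}=V_i$. The image of orbit $i$ is a tail of orbit $\kappa(i)$. As $A'$ is injective on lines, $\kappa$ is a permutation of the moving channels.

Let $q$ be the length of the cycle of $\kappa$ through $i$. Then $A'^qe_i\parallel A^re_i$ for some $r$. As functions of $a\in V_i$, the numbers $\beta_a^q$ are thus proportional to $\lambda_a^r$, and $e_{\kappa(i),a}/e_{i,a}$ is proportional to $\beta_a\lambda_a^{-r_i}$. So $(e_{\kappa(i),a}/e_{i,a})^q$ is proportional to $\lambda_a^{r-qr_i}$. Assumption~\ref{ass:res}(b) gives $\kappa(i)=i$.

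Step IV)---Counting channels. Each channel of the second model stays in one orbit of the first, and together they must cover $\Lines$. Since $m'\le m$, each orbit is covered by exactly one channel. On a moving orbit, $A'$ acts as the shift by $r_i$. One channel can cover it only if $r_i=1$ and the channel starts on the line of $e_i$.

We may therefore take $E'=E$. For moving $i$ there is a real $c_i$ with $A'v_a=c_iAv_a$ for all $a\in V_i$. Theorem~\ref{thm:lines}, applied to the lines of $e_i$ and $Ae_i$, gives $\psi_i'(s)\approx\psi_i(s)\approx\psi'_i(c_is)$. So $c_i=\pm1$ by Lemma~\ref{lem:scale}, and $c_i=-1$ implies $\im\psi_i\approx0$. The matrix $D=A^{-1}A'$ has the stated properties.
\end{proof}

For symmetric disturbances every such $D$ gives an equivalent model, so the conclusion cannot be improved in general. The condition $\im\psi_i\not\approx0$ holds, for instance, for centered gamma and Poisson laws.

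\subsection{Networks}

Let $\mathcal G$ be a directed graph on $\{1,\dots,n\}$. Let $\R^{\mathcal G}$ be the space of matrices with $A_{ba}=0$ unless $a\to b$ is an edge. A node is \emph{isolated} if no edge joins it to another node.

\begin{cor}[Graph and weights]\label{cor:graph}
Let $\mathcal G$ contain all self-loops and no isolated node. For Lebesgue almost every Schur stable $A\in\R^{\mathcal G}$, the following holds for all state models with this $A$ and $E=I$. Every equivalent state model with at most $n$ channels has $A'=AD$, where $D$ is a diagonal sign matrix that is constant on the weakly connected components of $\mathcal G$. In particular, $A'$ has the graph $\mathcal G$.
\end{cor}
\begin{proof}
We check the hypotheses of Theorem~\ref{thm:multi} outside a countable union of proper algebraic subsets of $\R^{\mathcal G}$.

Write $r\in\Z^n\setminus\{0\}$ as $r^+-r^-$ with $r^\pm\in\N^n$. The product of $\prod_a\lambda_a^{r_a^+}-\prod_a\lambda_a^{r_a^-}$ over all orderings of the eigenvalues is a polynomial in $A$. Neither this polynomial nor $\det A$ vanishes at a diagonal matrix whose entries are the reciprocals of distinct primes. This gives Assumption~\ref{ass:res}(a).

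Let $\mathcal D_i$ be the coordinate subspace of the nodes reachable from $i$. It is $A$-invariant, and generically it is spanned by the vectors $A^je_i$. For a witness, take distinct diagonal entries, weight one on the edges of a directed tree from $i$ to these nodes, and weight zero elsewhere. Every left eigenvector of $A|_{\mathcal D_i}$ then has a nonzero $i$-th entry, so the Hautus test applies. Generically, then, channel $i$ is moving exactly when node $i$ has a child other than itself. As no node is isolated, the spaces $\mathcal D_i$ of the moving channels span $\R^n$.

If $V_i=V_{i'}$, then $\mathcal D_i=\mathcal D_{i'}$. Let $M$ be the map on this space with $MA^je_i=A^je_{i'}$. It depends rationally on $A$, and $Mv_a=(e_{i',a}/e_{i,a})v_a$. Assumption~\ref{ass:res}(b) fails for $(q,r)$ exactly when $M^qA^{-r}$ is scalar on $\mathcal D_i$. Let a generic $A$ tend to an invertible diagonal matrix with distinct entries. The eigenvectors can be chosen to tend to the coordinate vectors. For $i\ne i'$, one eigenvalue of $M$ then tends to zero and another to infinity. So $M^qA^{-r}$ is not identically scalar.

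Finally, $De_i=\pm e_i$ makes $D$ diagonal, and $DA=AD$ makes its entries agree along every edge.
\end{proof}

The second model in Corollary~\ref{cor:graph} may have any graph and any matrix $E'$. Isolated nodes have to be excluded, because an autonomous scalar state has the same snapshot as white noise with its stationary law.

\subsection{Hidden States}

\begin{defn}[Regular model]
A model with $n\ge2$, $m\ge1$ and $p\ge2$ is \emph{regular} if Assumption~\ref{ass:res} holds, $e_{i,a}Cv_a\ne0$ for all $i$ and $a$, and the vectors $h_i(j)=CA^je_i$, $1\le i\le m$, $j\in\Z$, are nonzero and pairwise non-parallel.
\end{defn}

For all such dimensions, almost every triple $(A,E,C)$ with Schur stable $A$ is regular. Indeed, Assumption~\ref{ass:res}(a) holds almost everywhere, as shown above. Given such an $A$, the conditions on $E$ exclude countably many proper algebraic sets. The vectors $A^je_i$ are then pairwise non-parallel. Since $p\ge2$, almost every $C$ preserves this property and annihilates no $v_a$.

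\begin{thm}[Two outputs suffice]\label{thm:hidden}
If two regular models are equivalent, then $n'=n$ and $m'=m$. After reordering and rescaling the channels, there is an invertible matrix $S$ with
\[
A'=\pm SAS^{-1},\qquad E'=SE,\qquad C'=CS^{-1}.
\]
\end{thm}
\begin{proof}
Write $h_i(j)=\sum_ag_{i,a}\lambda_a^j$ with $g_{i,a}=e_{i,a}Cv_a\ne0$, and likewise $h'_l(k)=\sum_bg'_{l,b}\mu_b^k$. In each model, every line of $\Lines$ carries exactly one term. Theorem~\ref{thm:lines} thus matches the pairs $(l,k)$ bijectively with the pairs $(i,j)$, where $j,k\in\N$, such that
\begin{equation}\label{eq:hm}
h'_l(k)=\gamma\,h_i(j),\qquad\psi'_l(\gamma s)\approx\psi_i(s).
\end{equation}
By Lemma~\ref{lem:scale}, $|\gamma|$ depends only on $(l,i)$.

Step I)---Matching the modes. Any infinite set of matches contains a sequence on which $l$, $i$ and $\gamma$ are fixed and $j$ and $k$ are strictly increasing. Apply to the first equation in \eqref{eq:hm} a linear functional that annihilates none of the $g_{i,a}$ and $g'_{l,b}$, and use Lemma~\ref{lem:unit}. By Assumption~\ref{ass:res}(a), no block contains two terms of the same model. Hence the blocks are pairs, and $n'=n$. After relabeling, $\mu_a^k/\lambda_a^j$ equals a constant $\eta_a$ on a subsequence. Comparing two of its members gives positive integers $q,r$ with
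\begin{equation}\label{eq:comm}
\mu_a^q=\lambda_a^r\qquad\text{for all }a .
\end{equation}
By Assumption~\ref{ass:res}(a), only one labeling can satisfy a relation of this form. So the labeling is the same for all sequences.

On the subsequence we have $\sum_a(\eta_ag'_{l,a}-\gamma g_{i,a})\lambda_a^j=0$. Lemma~\ref{lem:unit}, applied to each coordinate, shows that all coefficients vanish. That is,
\begin{equation}\label{eq:term}
g'_{l,a}\mu_a^k=\gamma\,g_{i,a}\lambda_a^j\qquad\text{for all }a .
\end{equation}
Every infinite set of matches thus contains one that satisfies \eqref{eq:term}. So all but finitely many matches satisfy it.

Step II)---Matching the channels. Suppose that \eqref{eq:term} holds for the match of $(l,k)$ with $(i,j)$, and also for the match of $(l,k')$ with $(i',j')$. Then $e_{i',a}/e_{i,a}$ is proportional to $\mu_a^{k'-k}\lambda_a^{j-j'}$ as a function of $a$. By \eqref{eq:comm}, its $q$-th power is proportional to a fixed integer power of $\lambda_a$. Assumption~\ref{ass:res}(b) gives $i=i'$. The same argument applies with the models exchanged.

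Hence $m'=m$. We can order the channels such that all but finitely many matches have $l=i$, and we can scale them such that $|\gamma|=1$ in these matches.

Step III)---Matching the time steps. Fix $i$. For large $k$, let $(i,k)$ be matched with $(i,j(k))$, with the sign $\gamma_k$. Taking norms in \eqref{eq:term} shows that $j(k)$ is an affine function of $k$ with positive slope. It takes integer values and attains all large integers. So $j(k)=k+r_i$ for an integer $r_i$.

Now \eqref{eq:term} for $k$ and $k+1$ gives $\mu_a/\lambda_a=\gamma_{k+1}/\gamma_k$. This is a sign $\rho$ that depends on neither $a$ nor $i$. It follows that $h'_i(k)=\pm\rho^kh_i(k+r_i)$ for all $k\in\Z$, with a sign that does not depend on $k$. The line of $h_i'(0)$ belongs to $\Lines$, so regularity gives $r_i\ge0$. By symmetry, $r_i\le0$.

After changing the signs of some channels, we have $C'A'^kE'=C(\rho A)^kE$ for all $k\in\N$. Both realizations are minimal by the Hautus test, so they are similar.
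\end{proof}

\section{Example}\label{sec:example}

Ou et al.\ (2023) consider a reactor with
\[
A_{\rm o}=\begin{bmatrix}1.24&0\\0.12&0.2\end{bmatrix},\qquad
B=\begin{bmatrix}-0.5\\0.5\end{bmatrix},\qquad
e=\begin{bmatrix}1\\1\end{bmatrix},
\]
and a disturbance that is uniform on $[0,0.6]$. Rounded to three digits, their optimal gain and closed-loop matrix are
\[
K=\begin{bmatrix}1.25&-0.0344\end{bmatrix},\qquad
A=\begin{bmatrix}0.614&0.0172\\0.746&0.183\end{bmatrix}.
\]
To two decimals, $\operatorname{tr}A=0.80$, $\det A=0.10$ and $\det[e\ \ Ae]=0.30$. So $A$ is aperiodic and invertible, and $(A,e)$ is controllable. By Theorem~\ref{thm:scalar}, the stationary state law determines $\pm A$ and the line of $e$ among systems with a scalar disturbance. By Corollary~\ref{cor:gain}, it determines $K$ once the plant is known.

In this example the lines can be seen directly. The support of the stationary law is a translate of $\sum_j[-0.3,0.3]\,A^je$. This convex set has infinitely many edges, with slopes of about $1,\ 1.47,\ 1.59,\ 1.62,\dots$ The edges disappear if the disturbance has full support or if nondegenerate Gaussian measurement noise is added. Theorem~\ref{thm:lines} shows that the law still determines these slopes, provided that the disturbance is non-Gaussian and has finite variance.

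For contrast, take $A=\big[\begin{smallmatrix}0&a\\1&0\end{smallmatrix}\big]$ with $0<|a|<1$ and $e=[1\ \ 0]^\top$. This pair is controllable, but $\operatorname{tr}A=0$. The two stationary coordinates are independent and identically distributed for every disturbance law. Exchanging them changes $A$ and leaves the law unchanged, as in Theorem~\ref{thm:scalar}(b).

\section{Conclusions}\label{sec:concl}

For independent non-Gaussian disturbance channels of finite variance, the directions in the infinite expansion of a stationary state are determined by its law. We have used this fact to recover the dynamics without observing any transition. For a scalar disturbance and a fully observed, controllable, invertible system with at least two states, aperiodicity is necessary and sufficient for identification up to sign. Under explicit generic conditions, identification extends to several channels, to networks with an unknown graph, and, among regular models, to systems of which only two outputs are observed.

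The proofs give neither an efficient estimator nor convergence rates. These questions remain open, as does the case of dependent disturbance channels.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Chen, W., Drton, M., and Wang, Y.~S. (2019). On causal discovery with an equal-variance assumption. \emph{Biometrika}, 106, 973--980.
\item Cheng, Q. (1992). On the unique representation of non-Gaussian linear processes. \emph{Annals of Statistics}, 20, 1143--1145.
\item Dettling, P., Homs, R., Am\'endola, C., Drton, M., and Hansen, N.~R. (2023). Identifiability in continuous Lyapunov models. \emph{SIAM Journal on Matrix Analysis and Applications}, 44, 1799--1821.
\item Eriksson, J., and Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. \emph{IEEE Signal Processing Letters}, 11, 601--604.
\item Evertse, J.-H., Schlickewei, H.~P., and Schmidt, W.~M. (2002). Linear equations in variables which lie in a multiplicative group. \emph{Annals of Mathematics}, 155, 807--836.
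\item Gong, M., Zhang, K., Sch\"olkopf, B., Tao, D., and Geiger, P. (2015). Discovering temporal causal relations from subsampled data. In \emph{International Conference on Machine Learning}.
\item Ibragimov, I.~A. (2013). On the Skitovich--Darmois--Ramachandran theorem. \emph{Theory of Probability and Its Applications}, 57, 368--374.
\item Kagan, A.~M., Linnik, Yu.~V., and Rao, C.~R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\item Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd edition. Griffin.
\item Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Mathematische Zeitschrift}, 44, 612--618.
\item Ou, R., Schie{\ss}l, J., Baumann, M.~H., Gr\"une, L., and Faulwasser, T. (2023). A polynomial chaos approach to stochastic LQ optimal control: Error bounds and infinite-horizon results. arXiv:2311.17596.
\item Peters, J., and B\"uhlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika}, 101, 219--228.
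\item Recke, C.~O., and Hansen, N.~R. (2026). Identifiability and estimation in continuous Lyapunov models. Preprint.
\item Recke, C.~O., et al. (2026). Identifiability in graphical discrete Lyapunov models. Preprint.
\item Salehkaleybar, S. (2026). One intervention per component is enough: Towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955.
\item Schlickewei, H.~P., and Schmidt, W.~M. (1993). Linear equations in members of recurrence sequences. \emph{Annali della Scuola Normale Superiore di Pisa}, 20, 219--246.
\item Tank, A., Fox, E.~B., and Shojaie, A. (2019). Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. \emph{Biometrika}, 106, 433--452.
\item Young, W.~C., Yeung, K.~Y., and Raftery, A.~E. (2019). Identifying dynamical time series model parameters from equilibrium samples, with application to gene regulatory networks. \emph{Statistical Modelling}, 19, 444--465.
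\end{list}

\end{document}
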